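# On the Correlation Needed for In-Between Uncertainty in Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorised approximate posteriors can prevent a single-hidden layer Bayesian neural network from being uncertain between regions where it is confident. Unrestricted correlations remove the obstruction. We ask how quickly it disappears as correlations are added. We allow arbitrary dependence within blocks of $k$ hidden units, and compare the predictive variance in a hole in the data with the variance on the surrounding data. In dimension $D\ge2$, we prove that the ratio is at most $\exp(Ck^{1/(D-1)})$, whatever the width, the activation function and the distribution within blocks. GELU networks attain this rate. Sine networks attain only $\exp(\Theta(k^{1/D}))$, the worst rate among smooth non-polynomial activations. For Gaussian inputs we prove a bound that does not depend on the dimension: the average variance between two random inputs is at most $2\sqrt2\,k$ times the average variance at an input. Linear growth in $k$ is optimal.

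## 1 Introduction

Foong, Burt, Li and Turner [1] showed that single-hidden layer (1HL) ReLU Bayesian neural networks (BNNs) can lack *in-between uncertainty*. Under Monte Carlo dropout the predictive variance is convex. Under a mean-field Gaussian distribution, the variance on certain line segments is bounded by the sum of the variances at the endpoints. They trace both facts to independence between hidden units, and observe that correlations would invalidate the argument.

Correlations are costly to store and to optimise, so practical approximating families keep only some of them. This suggests a quantitative question: *how many hidden units must be correlated to express a given amount of in-between uncertainty?* One might hope to compensate for a small number by using a wider network, a non-Gaussian distribution or a better activation function. We allow all three, and restrict only the size $k$ of the blocks of units that may depend on one another. Our findings are:

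1. When data surround a hole in $\mathbb R^D$, the largest possible ratio of variance in the hole to variance on the data is $\exp(\Theta(k^{1/(D-1)}))$. The upper bound is uniform over all activations, and GELU attains it in every dimension $D\ge2$ (Theorem 1).
2. The exponent depends on the activation, even among smooth ones. Sine networks have exponent $1/D$, and no smooth non-polynomial activation has a smaller one (Theorem 2).
3. For Gaussian inputs the ratio is at most linear in $k$, with an explicit constant independent of dimension, width and activation. For $k\le D$, ReLU is already optimal up to a constant factor (Theorem 3).

We also prove that the ratio for exact inference in the infinite-width network grows polynomially with the number $N$ of observations. Keeping pace with it requires blocks of size at least of order $(\log N)^{D-1}$.

## 2 Background

### 2.1 Block-Factorised Approximating Families

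Let $\psi:\mathbb R\to\mathbb R$ be continuous, and consider

$$f(x)=b+\sum_{i=1}^I w_i\,\psi(u_i\cdot x+v_i),\qquad x\in\mathbb R^D .$$

A distribution over the parameters belongs to $\mathcal Q_k$ if the hidden units can be partitioned into blocks of size at most $k$ whose parameter vectors are mutually independent. The parameters of unit $i$ are $(w_i,u_i,v_i)$, and $b$ is attached to any one block. We require only that each block's contribution to $f(x)$ has a finite second moment for every $x$. The width $I$ is arbitrary.

The family $\mathcal Q_1$ contains the mean-field Gaussian distributions, and Monte Carlo dropout when inputs are not dropped. The family $\mathcal Q_k$ contains block-diagonal Gaussians, and also products of arbitrary mixtures or normalising flows on the blocks.

### 2.2 Measuring In-Between Uncertainty

Let $U,H\subset\mathbb R^D$ be bounded open sets, representing the data region and the hole. We assume

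$$\partial H\subset U,\qquad H\not\subset\overline U. \tag{1}$$

For example, $H$ may be a ball and $U$ a shell around its boundary. The *contrast* $\kappa_\psi(k)$ is the least constant such that

$$\int_H\operatorname{Var}[f(x)]\,dx\le\kappa_\psi(k)\int_U\operatorname{Var}[f(x)]\,dx$$

for every width and every distribution in $\mathcal Q_k$. It is a property of the approximating family, so no choice of prior, objective or optimiser can exceed it.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $U$ and $H$ (and hence on $D$). They may change from line to line.

## 3 Holes in Fixed Dimension

Recall that GELU is $\psi(t)=t\Pr(Z\le t)$, where $Z\sim\mathcal N(0,1)$.

**Theorem 1 (Optimal contrast).** *Let $D\ge2$ and assume (1). For all $k\ge1$:*

*(i) every continuous activation satisfies $\kappa_\psi(k)\le\exp(Ck^{1/(D-1)})$;*

*(ii) the GELU and erf activations satisfy $\kappa_\psi(k)\ge c\exp(ck^{1/(D-1)})$.*

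A large contrast $K$ therefore requires blocks of size of order $(\log K)^{D-1}$, and with GELU this size suffices. The lower bound uses only Gaussian distributions, so richer distributions within blocks cannot improve the exponent.

**Theorem 2 (Other smooth activations).** *Under the same assumptions, for all $k\ge1$:*

*(i) every non-polynomial $\psi\in C^\infty(\mathbb R)$ satisfies $\kappa_\psi(k)\ge c\exp(ck^{1/D})$;*

*(ii) the sine activation satisfies $\kappa_{\sin}(k)\le\exp(Ck^{1/D})$.*

Full proofs are in Appendices A and B.

**Remark 1.** The relevant dimension is the number of features in which the hole is enclosed. Replacing $U,H$ by $U\times A,H\times A$, for a non-empty bounded open set $A$, leaves the contrast unchanged. For one inequality, fix the extra features and absorb them into the biases. For the other, ignore them. The assumption $D\ge2$ is necessary in Theorem 1(i): on the line, one unit with a compactly supported activation has infinite contrast.

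**Remark 2.** The upper bounds extend to overlapping dependence. Suppose the parameters are functions of independent random sources, each source affects at most $k$ units, and each unit depends on at most $p$ sources, with $b$ counted as a unit. Then the upper bounds in Theorems 1–3 hold with an extra factor $p$ (Appendix B.1). By Cholesky factorisation, this covers non-degenerate Gaussians whose covariance is banded across units.

### 3.1 Intuition for Theorems 1 and 2

A *ridge function* has the form $g(u\cdot x)$. Variances add over independent blocks, and the variance of a block is half the mean squared difference of two independent copies of it. That difference is a sum $F$ of at most $2k$ ridge functions. This removes the width and the distribution from the problem.

A dimension count then removes the activation. Some non-zero homogeneous polynomial $P$ of degree $n\approx k^{1/(D-1)}$ vanishes on all $2k$ directions, so $P(\partial)F=0$. We show that a solution of any constant-coefficient equation of order $n$ is at most $C^n$ times larger on $H$ than on $U$, in $L^2$ norm. The constant does not depend on the equation, so the directions may be arbitrarily close together.

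For sine units, $P$ need only vanish at finitely many frequencies and need not be homogeneous. Degree $k^{1/D}$ then suffices.

The usual construction for smooth activations realises a polynomial of degree $n$ with about $n^D$ units, which gives Theorem 2(i). Theorem 1(ii) must save a factor of $n$. A localised wave packet can be assembled from $n^{D-1}$ oscillating Gaussian ridge functions, but an oscillating Gaussian has a complex bias. We let the bias vary with a parameter in which the direction has an imaginary period. A contour shift then exchanges the complex biases for real ones, without adding units.

### 3.2 Comparison with Exact Inference

As in [1], our reference for exact inference is the infinite-width Gaussian process (GP). Its kernel is

$$K(x,x')=\sigma_b^2+\sigma_w^2\,\mathbb E[\psi(u\cdot x+v)\psi(u\cdot x'+v)],$$

where $\sigma_b,\sigma_w>0$ and $(u,v)$ is a centred non-degenerate Gaussian. Let $V_N$ be the posterior variance after $N$ observations at independent uniform points of $U$, with fixed Gaussian noise variance $\sigma^2>0$.

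**Proposition 1 (Exact contrast).** *Let $D\ge2$, assume (1), and let $\psi$ be ReLU, GELU or erf. With probability tending to one,*

$$N^{c}\le\frac{\int_HV_N}{\int_UV_N}\le CN .$$

*Here the constants may also depend on the kernel and on $\sigma$.*

The proof is in Appendix D. Consider the overconfidence ratio $\gamma=(V_N/\operatorname{Var}[f])^{1/2}$ of [1]. On the event in Proposition 1, every distribution in $\mathcal Q_k$ with positive variance satisfies

$$\frac{\sup_H\gamma}{\inf_U\gamma}\ge N^{c/2}\exp(-Ck^{1/(D-1)}).$$

If $k=o((\log N)^{D-1})$, the approximation must therefore be overconfident in the hole or underconfident on the data, by a factor polynomial in $N$. For GELU and erf, blocks of size $\Theta((\log N)^{D-1})$ are necessary and sufficient to reach the exact contrast.

## 4 Higher Dimensions

The constants above depend on $D$. It is noted in [1] that bounds on convex hulls may say little in high dimensions, where the hull has small volume. We therefore average over points that lie between random inputs. Write $V(x)=\operatorname{Var}[f(x)]$.

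**Theorem 3 (Dimension-free bound).** *Let $\psi$ be continuous and grow at most exponentially. Let $X$ be any Gaussian vector in $\mathbb R^D$, with mean $\mu$, and let $0<\rho\le1$.*

*(i) Every distribution in $\mathcal Q_k$ satisfies*

$$\mathbb E\,V(\mu+\rho(X-\mu))\le\frac{2k}{\rho}\,\mathbb E\,V(X).$$

*In particular, if $X'$ is an independent copy of $X$ and $\lambda\in[0,1]$, then*

$$\mathbb E\,V(\lambda X+(1-\lambda)X')\le2\sqrt2\,k\;\mathbb E\,V(X).$$

*(ii) For standard Gaussian $X$, ReLU activation and $k\le D$, some Gaussian distribution in $\mathcal Q_k$ has*

$$\frac{\mathbb E\,V(\rho X)}{\mathbb E\,V(X)}\ge\frac{(1-\rho)^2}{\pi-1}\,k .$$

*(iii) For each $k$ and $D\ge2$, the constant $2$ in $2k/\rho$ cannot be lowered uniformly in $\rho$ and $\psi$.*

The bound survives when a ball is removed from the data, unless $k$ is exponentially large in $D$.

**Corollary 1.** *In Theorem 3, let $X$ be standard Gaussian. Fix $0<r<1$ and put $\beta=re^{(1-r^2)/2}<1$. If $4k\beta^D\le r$, then every distribution in $\mathcal Q_k$ satisfies*

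$$\mathbb E\,V(\rho X)\le\frac{4k}{\rho}\,\mathbb E\big[V(X)\,\big|\,|X|>r\sqrt D\big].$$

For $\rho<r$ and large $D$, the test point $\rho X$ lies in the removed ball with high probability.

### 4.1 Proof Sketch of Theorem 3

The Hermite coefficients of a sum of $m$ ridge functions are symmetric tensors of rank at most $m$. Shrinking the input mixes these tensors through partial traces, with the same scalar coefficients as in one dimension. For general tensors, repeated traces can cost large powers of $D$. At rank $m$, any number of them together cost at most $\sqrt m$. The problem thus reduces to one dimension, where the density ratio is at most $1/\rho$. Appendix C gives the details.

## 5 Related Work

The closest results are Theorems 1 and 2 of [1] and the earlier convexity result in [2]. They concern ReLU networks with independent units. They are pointwise, whereas our bounds concern averages, so neither set of results contains the other. Depth removes the restriction on expressiveness [1, 3]. Coker et al. [4] and Odgers et al. [5] study the distribution selected by mean-field variational inference, in wide networks and linear models respectively. We bound every member of the family. We know of no earlier published rate in the block size.

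Shallow networks are known to localise poorly [6]. On $\mathbb R^D$ with $D\ge2$, a non-zero finite sum of ridge functions cannot be integrable [7] or vanish at infinity [8]. Depth separation results such as [9] bound the width needed to approximate particular radial functions. Our problem requires an inequality for all sums of $m$ ridge functions, with the correct growth in $m$.

Annihilating ridge functions by a differential operator is classical [10, 11]. The exponent $1/(D-1)$ appears in Maiorov's approximation rates for arbitrary ridge functions [12], which Maiorov and Pinkus [13] realise with a specially constructed activation. Theorem 1(ii) obtains this exponent for contrast with standard activations. Theorem 2(i) is a direct application of Mhaskar's construction [14]. Lemma 2 quantifies the division argument of Malgrange and Ehrenpreis, using Ehrenpreis cutoffs [15] and an inequality of Mahler [16]. The matrices in Appendix C are versions of the classical catalecticants of a symmetric tensor.

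## 6 Conclusions

Block size limits the in-between uncertainty of a 1HL BNN, and width, non-Gaussian distributions and the choice of activation cannot lift the limit. Around a hole in fixed dimension the best contrast is $\exp(\Theta(k^{1/(D-1)}))$. For Gaussian inputs the best bound valid in all dimensions is linear in $k$.

These results concern expressiveness only. Our fixed-dimension constructions use large cancelling weights, and we do not claim that optimising a variational objective finds them. We also do not determine the fixed-dimension rate for every activation. For tanh our bounds place the exponent between $1/D$ and $1/(D-1)$, and we do not claim that Theorem 1(i) is sharp for ReLU.

## Broader Impact

A structured posterior may be trusted more than a mean-field one because it models correlations. Our bounds show that a shallow network with small blocks can still be confident in a region without data, purely because of the approximation.

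## Appendix A. Proofs of Theorems 1 and 2

By (1), we may fix $x_0$ and $0<\delta<R$ with $B(x_0,\delta)\subset H\setminus\overline U$ and $U\cup H\subset B(x_0,R)$.

### A.1 Preliminary Lemmas

**Lemma 1.** *Let $\nu_0,\nu_1$ be finite measures. If $\int F^2d\nu_1\le K\int F^2d\nu_0$ for every deterministic network $F$ with at most $2k$ units, then*

$$\int\operatorname{Var}[f]\,d\nu_1\le K\int\operatorname{Var}[f]\,d\nu_0$$

*throughout $\mathcal Q_k$. Conversely, if $F$ has at most $k$ units, then $F^2$ is the variance function of a possibly degenerate Gaussian distribution in $\mathcal Q_k$.*

**Lemma 2.** *Let $P\ne0$ be a polynomial of degree at most $n$, where $n\ge1$. If $F$ is continuous and $P(-i\partial)F=0$ on $\mathbb R^D$ in the sense of distributions, then*

$$\int_HF^2\le C^n\int_UF^2 .$$

*The constant $C$ does not depend on $P$, $n$ or $F$.*

**Lemma 3.** *Let $\psi$ be GELU or erf. For all large $n$ there is a network $F_n$ with zero output bias and at most $Cn^{D-1}$ units such that*

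$$\sup_U|F_n|\le e^{-cn},\qquad\|F_n\|_{L^2(H)}\ge n^{-D}.$$

*Its parameters satisfy $|u_i|,|v_i|\le C\sqrt n$ and $\sum_i|w_i|\le e^{Cn}$.*

### A.2 Proof of Theorem 1

(i) Let $F$ have at most $2k$ units. The homogeneous polynomials of degree $n$ form a space of dimension $\binom{n+D-1}{D-1}$. This exceeds $2k$ for some $1\le n\le Ck^{1/(D-1)}$. Hence a non-zero such polynomial $P$ vanishes at every input weight vector $u_j$ of $F$. For smooth $g$,

$$P(-i\partial)\,g(u_j\cdot x)=(-i)^nP(u_j)\,g^{(n)}(u_j\cdot x)=0 .$$

By mollification, the left side also vanishes as a distribution for continuous $g$. The operator annihilates constants, so $P(-i\partial)F=0$. Apply Lemmas 2 and 1.

(ii) For large $k$, take the largest $n$ for which the bound on the number of units in Lemma 3 is at most $k$. Then $n\ge ck^{1/(D-1)}$, and Lemma 1 gives $\kappa_\psi(k)\ge n^{-2D}e^{2cn}/|U|$. For the remaining $k$, a random output bias gives $\kappa_\psi(k)\ge|H|/|U|$. ∎

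Both activations in (ii) are Lipschitz. Adding small independent Gaussian noise to every parameter therefore changes the two integrals arbitrarily little, and the lower bound also holds for non-degenerate Gaussians.

### A.3 Proof of Theorem 2

(i) By a theorem of Corominas and Sunyer Balaguer (see [17]), a smooth non-polynomial function has a point $v_0$ at which no derivative, of any order $j\ge0$, vanishes. We have

$$\partial_u^\alpha\psi(u\cdot x+v_0)\big|_{u=0}=x^\alpha\psi^{(|\alpha|)}(v_0).$$

For $|\alpha|\le2n$, replace the derivative by a forward difference on the grid $h\{0,\dots,2n\}^D$ and let $h\to0$. This shows that every polynomial of degree at most $2n$ is a uniform limit on $U\cup H$ of networks with $(2n+1)^D$ units.

Take the polynomial $(1-|x-x_0|^2/R^2)^n$. Its modulus is at most $(1-\delta^2/R^2)^n$ on $U$ and at least $(1-\delta^2/(4R^2))^n$ on $B(x_0,\delta/2)$. Lemma 1 gives $\kappa_\psi(k)\ge ce^{cn}$ whenever $(2n+1)^D\le k$.

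(ii) A sine network $F$ with at most $2k$ units is a combination of at most $4k+1$ exponentials $e^{i\xi\cdot x}$. For some $1\le n\le Ck^{1/D}$ we have $\binom{n+D}{D}>4k+1$. Hence a non-zero polynomial $P$ of degree at most $n$ vanishes at all these frequencies, and $P(-i\partial)F=0$. Apply Lemmas 2 and 1. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Write $f=\sum_Bf_B$ as a sum over blocks, and let $f_B'$ be an independent copy of $f_B$. Then

$$\operatorname{Var}[f(x)]=\tfrac12\sum_B\mathbb E\,(f_B(x)-f_B'(x))^2 .$$

Each realisation of $f_B-f_B'$ is a network with at most $2k$ units. Apply the hypothesis to it and use Tonelli's theorem. For the converse, multiply the output layer of $F$ by a single standard Gaussian variable. ∎

For Remark 2, let $f^{(s)}$ be obtained by resampling source $s$, and put $W=\frac12\sum_s\mathbb E(f-f^{(s)})^2$. The same argument gives $\int W\,d\nu_1\le K\int W\,d\nu_0$. In the Hoeffding decomposition $f=\sum_Sf_S$ over sets of sources [18], we have $\operatorname{Var}[f]=\sum_{S\ne\emptyset}\mathbb Ef_S^2$ and $W=\sum_S|S|\,\mathbb Ef_S^2$. Since $f_S=0$ for $|S|>p$, it follows that $\operatorname{Var}[f]\le W\le p\operatorname{Var}[f]$.

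### B.2 Proof of Lemma 2

**A cutoff.** Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighbourhood of $\partial H$ lies in $U$. Fix a smooth probability density $\phi$ supported in $B(0,\varepsilon)$. Let $\chi$ be the convolution of $\mathbf 1_H$ with $n$ copies of $n^D\phi(n\,\cdot)$. Then $\chi=1$ on $H\setminus U$, and its derivatives of positive order are supported in $U$. Placing each derivative on a different factor gives

$$\|\partial^\alpha\chi\|_\infty\le(Cn)^{|\alpha|},\qquad|\alpha|\le n. \tag{2}$$

Put $g_\alpha=F\,(i\partial)^\alpha\chi$ and $P^{(\alpha)}=\partial^\alpha P$. The transposed Leibniz rule gives

$$0=\chi\,P(-i\partial)F=\sum_{|\alpha|\le n}\frac1{\alpha!}P^{(\alpha)}(-i\partial)\,g_\alpha .$$

The Fourier transforms $\hat g_\alpha(\zeta)=\int g_\alpha(x)e^{-i\zeta\cdot x}dx$ are entire, and so on $\mathbb C^D$

$$P\,\hat g_0=-\sum_{1\le|\alpha|\le n}\frac{P^{(\alpha)}}{\alpha!}\,\hat g_\alpha. \tag{3}$$

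**Division by $P$.** Let $\mathbb T=\{z\in\mathbb C^D:|z_1|=\dots=|z_D|=1\}$, with uniform probability measure $dz$. Fix $\xi\in\mathbb R^D$ and put

$$Q(z)=P(\xi+nz),\qquad M=\exp\int_{\mathbb T}\log|Q|\,dz .$$

Let $\|Q\|_1$ be the sum of the moduli of the coefficients of $Q$. Mahler's inequality [16] states that $\|Q\|_1\le2^{n_1+\dots+n_D}M$, where $n_j$ is the degree of $Q$ in $z_j$. In particular $M>0$. Summing the binomial theorem over the monomials of $Q$, we obtain for $z\in\mathbb T$

$$\sum_\alpha\frac{n^{|\alpha|}\,|P^{(\alpha)}(\xi+nz)|}{\alpha!}=\sum_\alpha\frac{|\partial^\alpha Q(z)|}{\alpha!}\le2^n\|Q\|_1\le2^{n(D+1)}M. \tag{4}$$

The function $\log|\hat g_0|$ is subharmonic in each variable. Using this, then Jensen's inequality, and then (3) and (4),

$$
\begin{aligned}
M^2|\hat g_0(\xi)|^2
&\le\exp\int_{\mathbb T}\log|(P\hat g_0)(\xi+nz)|^2\,dz
\le\int_{\mathbb T}|(P\hat g_0)(\xi+nz)|^2\,dz\\
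&\le4^{n(D+1)}M^2\sum_{1\le|\alpha|\le n}n^{-2|\alpha|}\int_{\mathbb T}|\hat g_\alpha(\xi+nz)|^2\,dz .
\end{aligned}
$$

Cancelling $M^2$ removes all dependence on $P$.

**Integration.** Integrate over $\xi$ and apply Plancherel's theorem. The shift by $nz$ multiplies $g_\alpha$ by $e^{-inz\cdot x}$, whose modulus is at most $e^{Cn}$ on $U$. By (2), $n^{-2|\alpha|}\|g_\alpha\|_2^2\le C^n\int_UF^2$ for $\alpha\ne0$. There are at most $2^{nD}$ multi-indices. Hence $\|g_0\|_2^2\le C^n\int_UF^2$. Finally, $\int_HF^2\le\|g_0\|_2^2+\int_UF^2$. ∎

### B.3 Proof of Lemma 3

We first construct a combination of Gaussian ridge functions on a small ball $|x|\le\eta\le1$. Put $d=D-1$ and write $x=(s,y)\in\mathbb R\times\mathbb R^d$. For $\tau\in\mathbb C^d$ define $S(\tau)\in\mathbb C^d$ by $S(\tau)_j=\sinh(2\pi\tau_j)/(2\pi)$, and set

$$\Phi(x,\tau)=\big(s+\tau_1+y\cdot S(\tau)\big)^2+\tau\cdot\tau+2i\big(s+y\cdot S(\tau)\big).$$

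Dot products here are bilinear. For $a\in\mathbb R^d$ with $|a|\le1$, let

$$J_a(x)=\int_{[-2,2]^d}e^{-n\Phi(x,\,t-ia)}\,dt .$$

**Step 1: $J_a$ hardly depends on $a$.** The integrand is holomorphic in $\tau$, so $\partial_{a_j}$ acts on it as $-i\partial_{t_j}$. Thus $\partial_{a_j}J_a$ is a sum of integrals over the faces $t_j=\pm2$. On these faces,

$$\operatorname{Re}\Phi(0,t-ia)=t_1^2+|t|^2-a_1^2-|a|^2\ge2 .$$

By compactness, $\operatorname{Re}\Phi(x,t-ia)\ge1$ there for all $|x|\le\eta$, if $\eta$ is small. Hence

$$|J_a(x)-J_{a'}(x)|\le Ce^{-n}\qquad(|a|,|a'|\le1,\ |x|\le\eta). \tag{5}$$

We now use three different values of $a$.

**Step 2: $a=0$ gives a peak.** For real $t$ we have $\Phi(0,t)=t_1^2+|t|^2$ and $|\Phi(x,t)-\Phi(0,t)|\le C|x|$. For $|x|\le c/n$, the integrand therefore has real part at least $\frac12e^{-2n|t|^2}$. So

$$\operatorname{Re}J_0(x)\ge cn^{-d/2}\qquad(|x|\le c/n). \tag{6}$$

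**Step 3: $a=y/2$ gives decay.** Put $\tau=t-iy/2$. On bounded sets, $|S(\tau)|\le C|\tau|$ and $|S(\tau)-\tau|\le C|\tau|^2$. Hence

$$\Phi(x,\tau)=2is+(s+\tau_1)^2+\tau\cdot\tau+2i\,y\cdot\tau+E,\qquad|E|\le C\eta\,(|x|^2+|t|^2).$$

The real part of the explicit terms is

$$(s+t_1)^2+|t|^2+\tfrac34|y|^2-\tfrac14y_1^2\ \ge\ \tfrac13(|x|^2+|t|^2).$$

Decreasing $\eta$ if necessary, we obtain $\operatorname{Re}\Phi\ge|x|^2/4$, and so

$$|J_{y/2}(x)|\le4^de^{-n|x|^2/4}. \tag{7}$$

**Step 4: $a=e_1$ gives real ridge functions.** By periodicity, $S(t-ie_1)=S(t)$. The function $\ell_t(x)=s+t_1+y\cdot S(t)$ is real and affine in $x$, with coefficients bounded uniformly in $t\in[-2,2]^d$. Expanding the squares,

$$\Phi(x,t-ie_1)=\ell_t(x)^2+|t|^2-2-4it_1 .$$

The integrand of $J_{e_1}$ is therefore $e^{-n\ell_t(x)^2}$ times a coefficient that does not depend on $x$ and has modulus at most $e^{2n}$.

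**Step 5: quadrature.** This integrand is entire in $t$ and bounded by $e^{Cn}$ on the polydisc $|t_j|\le4$, uniformly for $|x|\le\eta$. Let $L$ be an integer. By Cauchy's estimates, its Taylor polynomial of degree less than $Ln$ in each variable approximates it on $[-2,2]^d$ within $Ce^{Cn}2^{-Ln}$.

The product Gauss–Legendre rule with $Ln$ nodes per axis integrates that polynomial exactly, and has positive weights summing to $4^d$. For a large constant $L$, the rule thus approximates $J_{e_1}$ within $Ce^{-n}$. Its real part has the form

$$G_n(x)=\sum_{j=1}^{(Ln)^d}c_j\,e^{-n\ell_j(x)^2},\qquad c_j\in\mathbb R,\quad\sum_j|c_j|\le4^de^{2n}.$$

By (5), (6) and (7), for large $n$,

$$|G_n(x)|\le Ce^{-n|x|^2/4}\quad(|x|\le\eta),\qquad G_n(x)\ge cn^{-d/2}\quad(|x|\le c/n). \tag{8}$$

**Step 6: conversion to a network.** GELU satisfies

$$\psi''(z)+z\psi'(z)-\psi(z)=\sqrt{2/\pi}\;e^{-z^2/2}.$$

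Since $\psi''$ and $\psi'''$ are bounded, the left side differs by at most $Ch(1+z^2)$ from

$$\frac{\psi(z+h)-2\psi(z)+\psi(z-h)}{h^2}+\frac{\psi((1+h)z)-\psi(z)}{h}-\psi(z).$$

This expression uses four units. Take $z=\sqrt{2n}\,\ell_j(x)$ and $h=e^{-4n}$. The total error in $G_n$ is at most $Cne^{-2n}$, so (8) persists, and the moduli of the output weights sum to at most $e^{Cn}$. For erf the derivative is Gaussian, and a first difference does the same job.

Finally, compose with $x\mapsto\eta(x-x_0)/R$. This maps $U$ into $\{\eta\delta/R\le|x|\le\eta\}$, so the first bound in (8) gives $\sup_U|F_n|\le e^{-cn}$. The second gives $\int_HF_n^2\ge cn^{-d-D}\ge n^{-2D}$ for large $n$. ∎

## Appendix C. Proof of Theorem 3

**Lemma 4.** *Let $X$ be standard Gaussian in $\mathbb R^D$. Let $F(x)=\sum_{i=1}^mg_i(\omega_i\cdot x)$, where $|\omega_i|=1$ and $\mathbb E\,g_i(Z)^2<\infty$. For $0<\rho\le1$,*

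$$\mathbb E\,F(\rho X)^2\le\frac m\rho\,\mathbb E\,F(X)^2 .$$

*Proof.* The density of $\rho Z$ is at most $1/\rho$ times that of $Z$, so

$$\mathbb E\,g(\rho Z)^2\le\rho^{-1}\,\mathbb E\,g(Z)^2 \tag{9}$$

for every $g$. By (9) and the density of polynomials in Gaussian $L^2$, we may assume that each $g_i$ is a polynomial. Write $g_i=\sum_nc_{i,n}h_n$ in the orthonormal Hermite basis. For unit vectors, $\mathbb E\,h_n(\omega\cdot X)h_l(\omega'\cdot X)=\delta_{nl}(\omega\cdot\omega')^n$. Therefore

$$\mathbb E\,F(X)^2=\sum_n\|T_n\|^2,\qquad T_n=\sum_ic_{i,n}\,\omega_i^{\otimes n},$$

where $\|\cdot\|$ is the Euclidean norm on tensors.

The generating function identity $e^{z\rho t-z^2/2}=e^{\rho zt-\rho^2z^2/2}\,e^{-(1-\rho^2)z^2/2}$ shows that

$$h_n(\rho t)=\sum_{0\le j\le n/2}(-1)^j\,a_{n-2j,n}\,h_{n-2j}(t)$$

with all $a_{l,n}\ge0$. Consequently

$$\mathbb E\,F(\rho X)^2=\sum_l\Big\|\sum_j(-1)^ja_{l,l+2j}\sum_ic_{i,l+2j}\,\omega_i^{\otimes l}\Big\|^2. \tag{10}$$

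We claim that

$$\Big\|\sum_ic_{i,l+2j}\,\omega_i^{\otimes l}\Big\|\le\sqrt m\,\|T_{l+2j}\|. \tag{11}$$

Let $B$ be a unit tensor of order $l$. Regard $z_i=\omega_i^{\otimes j}$ as a unit vector, and form the matrix

$$A=\sum_ic_{i,l+2j}\,\langle\omega_i^{\otimes l},B\rangle\,z_iz_i^{\mathsf T}.$$

It has rank at most $m$. It is the contraction of $T_{l+2j}$ with $B$, so $\|A\|_{\mathrm F}\le\|T_{l+2j}\|$. Its trace is the inner product of $B$ with the tensor on the left of (11). Since $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|_{\mathrm F}$, maximising over $B$ proves (11).

Now define the one-variable polynomial $G=\sum_n(-1)^{\lfloor n/2\rfloor}\|T_n\|\,h_n$. The coefficient of $h_l(t)$ in $G(\rho t)$ is $(-1)^{\lfloor l/2\rfloor}\sum_ja_{l,l+2j}\|T_{l+2j}\|$. By (10), (11) and (9),

$$\mathbb E\,F(\rho X)^2\le m\sum_l\Big(\sum_ja_{l,l+2j}\|T_{l+2j}\|\Big)^2=m\,\mathbb E\,G(\rho Z)^2\le\frac m\rho\sum_n\|T_n\|^2 .\qquad∎$$

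*Proof of Theorem 3.* (i) An affine substitution in the input preserves $\mathcal Q_k$, so we may take $X$ standard. A network with $2k$ units is a sum of $2k$ ridge functions, with the output bias absorbed into one of them. They are square integrable by the growth assumption. Apply Lemmas 4 and 1. The point $\lambda X+(1-\lambda)X'$ has the law of $\mu+\rho(X-\mu)$ with $\rho^2=\lambda^2+(1-\lambda)^2\in[\frac12,1]$.

(ii) Take $F(x)=\sum_{i\le k}\big(\max(0,x_i)-(2\pi)^{-1/2}\big)$. Then

$$\mathbb E\,F(X)^2=\frac{k(\pi-1)}{2\pi},\qquad\mathbb E\,F(\rho X)^2\ge(\mathbb E\,F(\rho X))^2=\frac{k^2(1-\rho)^2}{2\pi}.$$

Apply the converse in Lemma 1.

(iii) Let $\psi(t)=e^{-t^2}$ and $m=2k$. Note that $\mathbb E\,\psi(Z/a)^2=a/\sqrt{a^2+4}$ for $a>0$. Fix $\varepsilon>0$ and pairwise non-parallel unit vectors $\omega_i$, and put

$$F(x)=\sum_{i\le m}\psi\big(\omega_i\cdot x/(\varepsilon\rho)\big).$$

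Let a single block equal either the sum of the first $k$ terms or minus the sum of the other $k$, each with probability $\frac12$. Its variance is $F^2/4$.

Each pair $(\omega_i\cdot X,\omega_j\cdot X)$ with $i\ne j$ has a bounded density. So as $\rho\to0$, we have $\mathbb E\,F(X)^2=m\varepsilon\rho/2+O(\rho^2)$. The quantity $\mathbb E\,F(\rho X)^2$ does not depend on $\rho$, and tends to $m^2\varepsilon/\sqrt{\varepsilon^2+4}$ as the directions merge. Let $\rho\to0$, then let the directions merge, and then let $\varepsilon\to0$. The ratio of average variances, multiplied by $\rho$, tends to $m=2k$. ∎

*Proof of Corollary 1.* On the ball $|x|\le r\sqrt D$, the density of $X$ is at most $\beta^D$ times that of $rX$. For a network $F$ with at most $2k$ units, Lemma 4 gives

$$\mathbb E\big[F(X)^2\,\mathbf 1\{|X|\le r\sqrt D\}\big]\le\beta^D\,\frac{2k}r\,\mathbb E\,F(X)^2\le\tfrac12\,\mathbb E\,F(X)^2 .$$

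Hence $\mathbb E\,F(X)^2\le2\,\mathbb E[F(X)^2\mid|X|>r\sqrt D]$. Apply Lemma 4 once more, and then Lemma 1. ∎

## Appendix D. Proof of Proposition 1

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $U\cup H$. It contains the constants. For square-integrable $m$ it also contains $x\mapsto\mathbb E[m(u,v)\psi(u\cdot x+v)]$, with norm at most $C(\mathbb E\,m^2)^{1/2}$. We use the standard variational formula

$$V_N(x)=\sup_{0\ne\varphi\in\mathcal H}\frac{\varphi(x)^2}{\|\varphi\|_{\mathcal H}^2+\sigma^{-2}\sum_{j\le N}\varphi(x_j)^2}. \tag{12}$$

Taking $\varphi=1$ gives $V_N\ge c/N$. Also $V_N(x)\le K(x,x)\le C$. This proves the upper bound in the proposition.

**Variance on the data.** Observing at a new point changes the variance there from $V$ to $\sigma^2V/(\sigma^2+V)\ge cV$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix of $N+1$ random inputs. By exchangeability,

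$$\mathbb E\int_UV_N\le\frac C{N+1}\,\mathbb E\sum_{j\le N+1}V_{N+1}(x_j)=\frac C{N+1}\,\mathbb E\sum_j\frac{\sigma^2\lambda_j}{\sigma^2+\lambda_j}.$$

The map $x\mapsto K(\cdot,x)\in\mathcal H$ is Lipschitz for ReLU, and smooth for GELU and erf. Take $s=1$ in the first case and any integer $s\ge1$ in the others. Taylor expansion on cubes of side $h$ gives a subspace of dimension $q\le C_sh^{-D}$ within distance $C_sh^s$ of every $K(\cdot,x)$ with $x\in U$. Thus $\sum_{j>q}\lambda_j\le C_sNh^{2s}$. Choosing $h=N^{-1/(D+2s)}$,

$$\mathbb E\int_UV_N\le C_s\Big(\frac{h^{-D}}N+h^{2s}\Big)\le C_sN^{-2s/(D+2s)}. \tag{13}$$

**Variance in the hole, for ReLU.** Let $\varphi\ne0$ be smooth and supported in $B(x_0,\delta)$. Fourier inversion in polar coordinates gives $\varphi(x)=\int_{S^{D-1}}g_\omega(\omega\cdot x)\,d\omega$, with $g_\omega(t)$ real and jointly smooth. Cutting off $g_\omega$ at large $|t|$ does not affect this identity on $U\cup H$. We then have $g_\omega(z)=\int g_\omega''(t)\,\psi(z-t)\,dt$.

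By homogeneity of ReLU, each unit can be spread over $1\le|u|\le2$. So $\varphi$ is an integral of units against a bounded, compactly supported signed density in $(u,v)$, and $\varphi\in\mathcal H$. It vanishes on $U$, so (12) gives $\int_HV_N\ge c$.

**Variance in the hole, for GELU and erf.** Take $F_n$ from Lemma 3. Replace each unit by its average over a ball of radius $e^{-C'n}$ around $(u_i,v_i)$. For a large constant $C'$, this changes $F_n$ by at most $e^{-n}$ on $U\cup H$. The Gaussian density of $(u,v)$ is at least $e^{-Cn}$ on these balls, since their centres have norm $O(\sqrt n)$. The resulting function $\varphi_n$ therefore satisfies

$$\|\varphi_n\|_{\mathcal H}\le e^{C_1n},\qquad\sup_U|\varphi_n|\le e^{-c_1n},\qquad\|\varphi_n\|_{L^2(H)}\ge\tfrac12n^{-D}$$

for some $c_1,C_1>0$ and all large $n$. Take $n=\lfloor\log N/(2C_1+2c_1)\rfloor$. The denominator in (12) is then at most $CNe^{-2c_1n}$. Hence $\int_HV_N\ge N^{-1+c_2}$ for some $c_2>0$ and all large $N$. Choose $s$ in (13) with $D/(D+2s)<c_2$.

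In each case, the deterministic lower bound on $\int_HV_N$ exceeds the bound (13) by a positive power of $N$. Markov's inequality completes the proof. ∎
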